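# Additive Selections of Continuous Concave Cogauges

Claude

*Autonomous unpublished manuscript*

A strongly shady set has infinitely many continuous concave cogauges. We ask whether one of them can be selected so that inverse sums of sets correspond to sums of cogauges. For the family of all strongly shady sets of a normed space with a given recession cone, this is possible if and only if the cone is polyhedral. Smoothness changes the answer. Consider a cone in $\mathbb R^{n+1}$, $n\ge2$, over a convex body with $\mathcal C^2$ boundary. The sets whose concave gauge is of class $\mathcal C^{1,\omega}$ on that body admit an additive selection if and only if $n=2$ and $\int_0^1\omega(t)^{2/3}t^{-4/3}\,dt<\infty$. We also prove that smooth functions on a convex body of $\mathbb R^n$ admit a linear extension operator which preserves concavity if and only if $n\le2$.

*Keywords:* Coradiant sets, concave gauge, cogauge, outer kernel, inverse sum, linear extension operators

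*2020 Mathematics Subject Classification:* 52A07, 52A41, 26B25, 46A55

## 1. Introduction

This paper concerns the functional representation of convex coradiant sets. A proper subset $C$ of a normed space $X$ is *coradiant* if $0\notin C$ and $tC\subseteq C$ for all $t\ge1$. A *cogauge* of $C$ is a positively homogeneous function $F$ such that $C=[F\ge1]$. Every closed convex coradiant set has a concave cogauge, namely the concave gauge $\varphi_C$ of Barbara and Crouzeix [4], which equals $-\infty$ outside the cone $K=\operatorname{cl}\operatorname{cone}C$. Zaffaroni [16] characterized the sets which have a continuous concave cogauge and called them *strongly shady*. He also showed that, among the many such cogauges of a strongly shady set, there is a greatest one, $\gamma_C$.

Gauges are useful largely because they turn operations on sets into operations on functions. The operation which corresponds to the sum is the inverse sum (see Rockafellar [11], and Penot and Zălinescu [10] for coradiant sets). The concave gauge is additive for this operation, but the greatest cogauge is not. It is then natural to ask whether some other choice of a continuous concave cogauge is additive. In other words, we ask whether the concave gauges defined on $K$ can be extended to $X$ simultaneously, in a way which respects sums.

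The extension of a single convex function is well understood. Finite, Lipschitz and minimal extensions were studied by Schulz and Schwartz [13], Cobzaş and Mustăţa [5], Dragomirescu and Ivan [6] and Yan [15]. Differentiable extensions were obtained by Azagra and Mudarra [2, 3] and, with sharp Lipschitz constants, by Mudarra [9]. These constructions are not linear in the data. If convexity need not be preserved, linear extension operators exist in great generality, as shown by Whitney and Stein (see [14]) and by Fefferman [8]. We know of no earlier study of whether the two requirements can be met together.

In Section 2 we reduce the problem to the additive majorization of one number, the Minkowski gauge of the outer kernel of $C$ at a fixed interior point of $K$. In Section 3 we show, in any normed space, that the strongly shady sets with cone $K$ admit an additive selection exactly when $K$ is polyhedral. The unavoidable loss with respect to $\gamma_C$, measured by Lipschitz constants for the order unit seminorm, is then a factor equal to the number of facets.

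The main result, in Section 4, concerns cones over a smooth convex body of $\mathbb R^n$, $n\ge2$, and concave gauges which are smooth up to the boundary of that body. For $n\ge3$ there is no additive selection, even if the body and the gauges are of class $\mathcal C^\infty$. For $n=2$ and a body of class $\mathcal C^2$, we find the exact condition on the modulus of continuity of the gradients under which a selection exists. For the Hölder classes $\mathcal C^{1,\alpha}$ it reads $\alpha>1/2$.

The concave gauge of a strongly shady set vanishes on the boundary of its cone. In Section 5 we drop this boundary condition and consider all smooth concave functions on an arbitrary convex body. The critical dimension stays the same, but in the plane the critical class becomes $\mathcal C^{1,1}$. None of our negative results assumes that the selection, or the operator, is continuous.

We write $\operatorname{cl}$, $\operatorname{int}$ and $\operatorname{bd}$ for closure, interior and boundary, $B(x,r)$ for a closed ball, and $\operatorname{cone}C=\{tc:t>0,\ c\in C\}$. The dual of $X$ is $X'$, and $[F\ge a]=\{x:F(x)\ge a\}$. The Minkowski gauge of a set $B$ is $\mu_B(x)=\inf\{t>0:x\in tB\}$. A function is *superlinear* if it is positively homogeneous and superadditive. In $\mathbb R^n$, the symbol $|\cdot|$ stands for the Euclidean norm and the associated operator norm.

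## 2. Preliminaries on cogauges and inverse sums

We begin with the notions and results which we take from [16].

**Definition 2.1.** The *outer kernel* of $C\subseteq X$ is the set
$$\operatorname{oker}C=\{z\in X: z+t(c-z)\in C,\ \forall c\in C,\ \forall t\ge1\}.$$
A nonempty, proper, closed, convex, coradiant set $C$ is *strongly shady* if $0\in\operatorname{int}\operatorname{oker}C$.

**Theorem 2.2 ([16, Theorems 3.6 and 4.4–4.6]).** *Let $C$ be nonempty, proper, closed, convex and coradiant, and let $K=\operatorname{cl}\operatorname{cone}C$. Then $\operatorname{oker}C=\{z:C\subseteq z+K\}$. The set $C$ has a continuous superlinear cogauge $F:X\to\mathbb R$ if and only if it is strongly shady, and in this case it has a greatest one, $\gamma_C$.*

From now on we fix a closed convex cone $K\ne X$ and a point $e\in\operatorname{int}K$. We denote by $\mathcal S(K)$ the family of strongly shady sets with $\operatorname{cl}\operatorname{cone}C=K$. The cone $K$ is also their recession cone [16, Proposition 2.5]. Let
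$$Q=\{\ell\in X':\ell\ge0\text{ on }K,\ \ell(e)=1\},\qquad \lambda(x)=\min_{\ell\in Q}\ell(x).$$
The set $Q$ is nonempty, convex and weak\* compact. The function $\lambda$ is continuous and superlinear, with $K=[\lambda\ge0]$, $\operatorname{int}K=[\lambda>0]$ and $\lambda(x+te)=\lambda(x)+t$. In particular $x-\lambda(x)e\in\operatorname{bd}K$ for every $x$.

**Definition 2.3.** We denote by $\mathcal G(K)$ the set of superlinear functions $\varphi:K\to\mathbb R$ such that $a\lambda\le\varphi\le b\lambda$ on $K$ for some $b\ge a>0$. The least such $b$ is the *slope* $s(\varphi)$.

**Proposition 2.4.**

(a) *All continuous superlinear cogauges $F$ of a set $C\in\mathcal S(K)$ have the same restriction $\varphi_C$ to $K$. It belongs to $\mathcal G(K)$, and $s(\varphi_C)\le-F(-e)$.*

(b) *Let $\varphi\in\mathcal G(K)$ and $M\ge s(\varphi)$. The function $F$ equal to $\varphi$ on $K$ and to $M\lambda$ outside $K$ is a continuous superlinear cogauge of $[\varphi\ge1]$, and this set belongs to $\mathcal S(K)$.*

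**Proof.** (a) The set $[F>0]=\operatorname{cone}C$ is open and convex, with closure $K$, and so it equals $\operatorname{int}K$. Hence $F=0$ on $\operatorname{bd}K$, while $F(x)=\sup\{t>0:x\in tC\}$ on $\operatorname{int}K$. Since $F(x-\lambda(x)e)=0$, superadditivity gives
$$F(e)\lambda(x)\le F(x)\le-F(-e)\lambda(x),\qquad\forall x\in K.$$

(b) Note that $F\le M\lambda$ on $X$. If $x+y\notin K$, then
$$F(x+y)\ge M\lambda(x)+M\lambda(y)\ge F(x)+F(y).$$
Suppose now that $z=x+y\in K$. The inequality $F(z)\ge F(x)+F(y)$ is clear if both or neither of $x,y$ lie in $K$. So let $x\in K$ and $t=-\lambda(y)>0$. The function $g(\tau)=\varphi(z-\lambda(z)e+\tau e)$ is concave on $[0,\infty)$ and vanishes at $0$. It is therefore subadditive, and moreover $g(t)\le Mt$. As $y+te\in K$, we obtain
$$\varphi(x)\le\varphi(z+te)=g(\lambda(z)+t)\le\varphi(z)+Mt=F(z)-F(y).$$
Thus $F$ is superlinear. Being finite and bounded below near $e$, it is continuous. Finally $[F\ge1]=[\varphi\ge1]$ and $[F>0]=\operatorname{int}K$, and Theorem 2.2 applies. □

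The map $C\mapsto\varphi_C$ is therefore a bijection of $\mathcal S(K)$ onto $\mathcal G(K)$, and we identify the two families. The sum of gauges corresponds to the *inverse sum*
$$C_1\,\sharp\,C_2=\bigcup_{0<t<1}\big(tC_1\cap(1-t)C_2\big)=[\varphi_{C_1}+\varphi_{C_2}\ge1].$$

The slope has a geometric meaning. For $t>0$, Theorem 2.2 shows that $te\in\operatorname{oker}C$ exactly when $\lambda\ge t$ on $C$. Together with Proposition 2.4, this gives
$$s(\varphi_C)=\mu_{\operatorname{oker}C}(e)=-\gamma_C(-e).\tag{1}$$
It is also a Lipschitz constant, for the order unit seminorm $\|x\|_e=\max_{\ell\in Q}|\ell(x)|$. Indeed $y-x+\|y-x\|_e\,e\in K$, so that every continuous superlinear cogauge $F$ of $C$ satisfies $F(y)\ge F(x)+\|y-x\|_eF(-e)$. Its Lipschitz constant for this seminorm is thus $\operatorname{Lip}_eF=-F(-e)$.

**Definition 2.5.** Let $\mathcal F\subseteq\mathcal G(K)$ be closed under sums. An *additive selection* on $\mathcal F$ assigns to each set $C$ with $\varphi_C\in\mathcal F$ a continuous superlinear cogauge $F_C$, in such a way that
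$$F_{C_1\sharp C_2}=F_{C_1}+F_{C_2}.$$

The greatest cogauge fails this requirement already for $K=\mathbb R^2_+$. The functions $\min(2x_1,x_2)$ and $\min(x_1,2x_2)$ are the greatest cogauges of two translates of $K$, and their sum equals $-4$ at $(-1,-1)$. The inverse sum of these translates has the cogauge $\min(3x_1,x_1+x_2,3x_2)$, which equals $-3$ there.

**Proposition 2.6.** *The family $\mathcal F$ admits an additive selection if and only if there is an additive function $L:\mathcal F\to\mathbb R$ with $L\ge s$. More precisely, these functions are exactly those of the form $L(\varphi_C)=\operatorname{Lip}_eF_C$ for an additive selection.*

**Proof.** Given a selection, $L(\varphi_C)=-F_C(-e)$ is additive, and $L\ge s$ by Proposition 2.4(a). Given $L$, apply Proposition 2.4(b) with $M=L(\varphi)$. □

Such a function $L$ is positive. Consequently
$$\sum_{j\ge1}L(\varphi_j)<\infty\quad\text{whenever all }\varphi_j\text{ and all tails }\sum_{j\ge N}\varphi_j\text{ belong to }\mathcal F.\tag{2}$$

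## 3. Additive selections and polyhedral cones

We first consider the whole family $\mathcal G(K)$. The obstruction comes from gauges which are steep along different parts of $\operatorname{bd}K$, so that their slopes do not add up. Translates of $K$ are enough to produce it.

**Lemma 3.1.** *Let $U_1,U_2,\dots$ be finitely or countably many pairwise disjoint weak\* open sets, each containing an extreme point of $Q$, and let $\varepsilon>0$. Then there exist $\varphi_j\in\mathcal G(K)$, one for each $U_j$, such that $s(\varphi_j)=1$ and $\sum_j\varphi_j\le(1+\varepsilon)\lambda$ on $K$.*

**Proof.** Let $\ell_j\in U_j$ be extreme in $Q$. By Milman's theorem [12, Theorem 3.25], $\ell_j$ is not in the weak\* closed convex hull of the compact set $Q\setminus U_j$. Hence there is $z_j\in X$ such that
$$\ell(z_j)\ge\ell_j(z_j)+2^j/\varepsilon,\qquad\forall\ell\in Q\setminus U_j.$$
Adding a multiple of $e$, we may assume that $\lambda(z_j)=1$. The concave gauge of $z_j+K$ is
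$$\varphi_j(x)=\min_{\ell\in Q}\ell(x)/\ell(z_j),\qquad x\in K.$$
It belongs to $\mathcal G(K)$ and satisfies $\varphi_j\le\lambda$, with equality at $z_j$. Thus $s(\varphi_j)=1$.

Given $x\in K$, choose $\ell\in Q$ with $\ell(x)=\lambda(x)$. Since $\ell$ lies in at most one of the sets $U_j$,
$$\sum_j\varphi_j(x)\le\lambda(x)\sum_j\frac1{\ell(z_j)}\le(1+\varepsilon)\lambda(x).\qquad\square$$

The cone $K$ is *polyhedral* if it is the intersection of finitely many closed halfspaces. By the Krein–Milman theorem and the Farkas lemma, this means that $Q$ has finitely many extreme points. Their number is the number of facets of $K$.

**Theorem 3.2.** *The family $\mathcal S(K)$ admits an additive selection if and only if $K$ is polyhedral. If $K$ is polyhedral with $m$ facets, there is an additive selection such that*
$$\operatorname{Lip}_eF_C\le m\operatorname{Lip}_e\gamma_C,\qquad\forall C\in\mathcal S(K),$$
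*and $m$ cannot be replaced by a smaller constant.*

**Proof.** 1. Suppose that $Q$ has infinitely many extreme points, and let $\ell_0$ be a weak\* accumulation point of them. Separate an extreme point other than $\ell_0$ from $\ell_0$ by disjoint open sets, and repeat this inside the neighbourhood of $\ell_0$ so obtained. This produces an infinite sequence $(U_j)$ as in Lemma 3.1. All tails of the corresponding series $\sum\varphi_j$ belong to $\mathcal G(K)$, while $s(\varphi_j)=1$. By (2), no additive $L\ge s$ exists.

2. Suppose that the extreme points of $Q$ are $\ell_1,\dots,\ell_m$. Separating $\ell_i$ from the convex hull of the others, and adding a multiple of $e$, we find $x_i$ with $\ell_i(x_i)=0$ and $\ell_j(x_i)>0$ for $j\ne i$. By concavity the limit
$$s_i(\varphi)=\lim_{t\downarrow0}\varphi(x_i+te)/t$$
exists. It is additive in $\varphi$, and $0\le s_i\le s$.

Let $x\in\operatorname{int}K$ and $y=x-\ell_i(x)e$. For small $t>0$ we have $x_i-ty\in K$, whence
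$$\varphi(x_i+t\ell_i(x)e)\ge\varphi(x_i-ty)+t\varphi(x)\ge t\varphi(x).$$
It follows that $\varphi(x)\le s_i(\varphi)\ell_i(x)$ for every $i$. Since $\lambda=\min_i\ell_i$, we get $s=\max_is_i$. Thus $L=\sum_is_i$ is additive with $s\le L\le ms$. Proposition 2.6 and (1) give the required selection.

3. Let $L$ be additive with $s\le L\le cs$. Lemma 3.1, applied to disjoint neighbourhoods of $\ell_1,\dots,\ell_m$, yields
$$m\le\sum_jL(\varphi_j)=L\Big(\sum_j\varphi_j\Big)\le c(1+\varepsilon).$$
Since $\varepsilon$ is arbitrary, $c\ge m$. □

In particular $C\mapsto\gamma_C$ is additive on $\mathcal S(K)$ only when $K$ is a halfspace, which is the case where $\gamma_C$ is linear.

## 4. Additive selections for smooth gauges

The gauges in Lemma 3.1 obey no common smoothness bound, and one may hope for a better answer on a family of smooth gauges. In this section $X=\mathbb R^n\times\mathbb R$, $e=(0,1)$ and
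$$K=\{(tx,t):x\in\Omega,\ t\ge0\},$$
where $\Omega\subset\mathbb R^n$ is compact and convex, with $B(0,r)\subseteq\Omega\subseteq B(0,R)$ for some $r,R>0$. Every pointed closed convex cone of $\mathbb R^{n+1}$ with nonempty interior has this form in suitable coordinates. For $n=1$ it is polyhedral, so we assume $n\ge2$.

We write $\mu=\mu_\Omega$ and identify $\varphi\in\mathcal G(K)$ with the concave function $u=\varphi(\cdot,1)$ on $\Omega$. Since $\lambda(x,1)=1-\mu(x)$,
$$s(u)=\sup\{u((1-t)\xi)/t:\ \xi\in\operatorname{bd}\Omega,\ 0<t\le1\}.$$

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. We denote by $\mathcal C^{1,\omega}(\Omega)$ the Banach space of functions, continuously differentiable up to the boundary, for which
$$\|u\|_{1,\omega}=\sup|u|+\sup|\nabla u|+\sup_{x\ne y}\frac{|\nabla u(x)-\nabla u(y)|}{\omega(|x-y|)}<\infty.$$
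For $2\le k\le\infty$, the space $\mathcal C^k(\Omega)$ consists of the restrictions of functions of class $\mathcal C^k$ near $\Omega$. It is contained in every $\mathcal C^{1,\omega}(\Omega)$.

Let $\mathcal G^{1,\omega}(K)$ and $\mathcal G^k(K)$ be the intersections of $\mathcal G(K)$ with these spaces. They consist of the concave functions in the space which vanish on $\operatorname{bd}\Omega$ and are not identically zero. The letter $A$ denotes positive constants which may change from line to line. They depend only on $\Omega$ and on auxiliary objects fixed along with it.

The relevant condition on the modulus is
$$\int_0^1\omega(t)^{2/3}\,t^{-4/3}\,dt<\infty.\tag{3}$$
If we put $c_j=2^{j/2}\omega(2^{-j})$, it is equivalent to $\sum_{j\ge1}c_j^{2/3}<\infty$.

We first construct a selection. The subdivision in the next lemma is the usual one in the approximation of convex curves by polygons (compare [7]).

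**Lemma 4.1.** *Let $n=2$, let $\operatorname{bd}\Omega$ be of class $\mathcal C^1$, and let $0<\delta\le1$. There is a set $Z\subset\operatorname{bd}\Omega$ of at most $A\delta^{-1/2}$ points with the following property. For each $\xi\in\operatorname{bd}\Omega$ there exists $\zeta\in Z$ such that*
$$f(\xi)\le2f(\zeta)+\delta f(0)$$
*for every affine function $f$ which is nonnegative on $\Omega$.*

**Proof.** Put $h=\sqrt{r\delta}$. Divide $\operatorname{bd}\Omega$ into at most $A\delta^{-1/2}$ arcs of length at most $h$, along each of which the tangent turns by at most $h$. Let $Z$ consist of their midpoints with respect to arc length.

Let $\xi$ lie on the arc with midpoint $\zeta$, and let $\xi'$ be the point at the same arc distance on the other side of $\zeta$. Integrating the unit tangent, we get $|\xi+\xi'-2\zeta|\le h^2$. Since $f\ge0$ on $B(0,r)$, we have $|\nabla f|\le f(0)/r$. Hence
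$$f(\xi)\le f(\xi)+f(\xi')\le2f(\zeta)+\delta f(0).\qquad\square$$

**Proposition 4.2.** *If $n=2$, $\operatorname{bd}\Omega$ is of class $\mathcal C^1$ and (3) holds, then $\mathcal G^{1,\omega}(K)$ admits an additive selection.*

**Proof.** Multiplying $\omega$ by a constant, we may assume that $\varepsilon_j=c_j^{2/3}\le1$ for all $j\ge1$. Let $Z_j$ be given by Lemma 4.1 for $\delta=\varepsilon_j2^{-j}$. For $u\in\mathcal G^{1,\omega}(K)$ and $\xi\in\operatorname{bd}\Omega$ put
$$p_\xi(t)=\frac{u((1-t)\xi)}t,\qquad M(t)=\sup_{\xi\in\operatorname{bd}\Omega}p_\xi(t),\qquad0<t\le1,$$
and $q_\xi(t)=p_\xi(t)-p_\xi(2t)$ for $t\le1/2$. Concavity gives $q_\xi\ge0$. Moreover $M(1)=u(0)$, and $M(t)$ increases to $s(u)$ as $t\downarrow0$.

Fix $t=2^{-j}$ and $\xi$, and take the corresponding $\zeta\in Z_j$. Let $f$ be the affine function tangent to $u$ at $(1-t)\zeta$. Then $f\ge u\ge0$ on $\Omega$, and
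$$p_\zeta(t)=\frac{1-t}tf(\zeta)+f(0),\qquad p_\zeta(2t)\le\frac{1-2t}{2t}f(\zeta)+f(0).$$
We deduce that $f(\zeta)\le2t\,q_\zeta(t)$ and $f(0)\le p_\zeta(t)\le M(2t)+q_\zeta(t)$. By Lemma 4.1,
$$p_\xi(t)\le\frac{f(\xi)}t+f(0)\le\frac{2f(\zeta)}t+(1+\varepsilon_j)f(0)\le(1+\varepsilon_j)\big(M(2t)+5q_\zeta(t)\big).$$
Therefore
$$M(2^{-j})\le(1+\varepsilon_j)\Big(M(2^{1-j})+5\sum_{\zeta\in Z_j}q_\zeta(2^{-j})\Big).$$
Iterating this inequality, we obtain
$$s(u)\le L(u):=\prod_{j\ge1}(1+\varepsilon_j)\cdot\Big(u(0)+5\sum_{j\ge1}\sum_{\zeta\in Z_j}q_\zeta(2^{-j})\Big).$$

The product converges by (3). The formula
$$p_\zeta(t)=-\int_0^1\zeta\cdot\nabla u((1-yt)\zeta)\,dy$$
gives $q_\zeta(t)\le A\|u\|_{1,\omega}\,\omega(t)$. The double sum is thus at most
$$A\|u\|_{1,\omega}\sum_j\varepsilon_j^{-1/2}c_j=A\|u\|_{1,\omega}\sum_jc_j^{2/3}<\infty.$$
Each $q_\zeta(2^{-j})$ is linear in $u$, and the sets $Z_j$ do not depend on $u$. Hence $L$ is finite and additive, and Proposition 2.6 applies. □

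For the converse we construct concave functions which are steep near one boundary point and whose average over that point is nevertheless small.

Suppose that $\operatorname{bd}\Omega$ is of class $\mathcal C^k$, $2\le k\le\infty$, so that $\mu$ is of class $\mathcal C^k$ outside the origin. Fix a smooth convex function $\theta$ on $[0,\infty)$ which vanishes near $0$, with $\theta(1)=1$ and $\theta''(1)>0$, and put
$$\rho=1-\theta\circ\mu.$$
The function $\rho$ is concave and of class $\mathcal C^k$ on $\mathbb R^n$, and its restriction to $\Omega$ belongs to $\mathcal G^k(K)$. Also $\rho(0)=1$, and $-\xi\cdot\nabla\rho(\xi)=\theta'(1)\ge1$ for $\xi\in\operatorname{bd}\Omega$.

Let $\xi_0$ be a point of $\Omega$ farthest from the origin. Then $\mu(x)\ge|x|/|\xi_0|$, with equality at $\xi_0$. Comparing the first and second derivatives of the two sides at $\xi_0$, we see that
$$-\nabla^2\rho(\xi_0)=\theta'(1)\nabla^2\mu(\xi_0)+\theta''(1)\nabla\mu(\xi_0)\otimes\nabla\mu(\xi_0)$$
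is positive definite. We fix $\kappa,r_0>0$ such that $-\nabla^2\rho\ge\kappa I$ on $V=B(\xi_0,3r_0)$.

By a *system of scales* we mean a finite nonempty family of pairs $(t_i,\tau_i)$ of integer powers of $2$, with $\tau_i\le t_i\le1$, in which the $t_i$ are distinct and the $\tau_i$ are distinct. We write $a_i=\tau_i/t_i$ and $T=\max_it_i$.

**Lemma 4.3.** *Let $d=\min(2,n-1)$. There exist $\varepsilon,A>0$ such that, for every system of scales and with $S=\exp(\varepsilon\sum_ia_i)$, some $w\in\mathcal G^k(K)$ has the following properties:*

(a) *$w$ is a finite sum of elements of $\mathcal G^k(K)$ whose slopes add up to at least $1$;*

(b) *$w=c\rho$ on $\Omega\setminus V$, where $0<c\le A/S$;*

(c) *for all $x\in\Omega$,*
$$|\nabla^2w(x)|\le A\Big(\frac1S+T^{d/2}+\sum_ia_i^{1+d/2}\,t_i^{d/2-1}\Big(1+\frac{\rho(x)}{t_i}\Big)^{d/2-7/4}\Big).$$

**Proof.** Let $\Gamma=\operatorname{bd}\Omega\cap B(\xi_0,r_0)$. For $\xi\in\Gamma$ and $0<\varepsilon\le1$ define
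$$D(x)=\nabla\rho(\xi)\cdot(x-\xi)-\rho(x),\qquad m_i=1+\frac\rho{t_i}+\frac D{\tau_i},$$
$$\Psi=\varepsilon\sum_ia_im_i^{-3/4},\qquad v_\xi=\rho\exp\Psi.$$
Since $D\ge0$, we have $m_i\ge1$ on $\Omega$. Thus $v_\xi\in\mathcal C^k(\Omega)$, and $0\le\Psi\le\Psi(\xi)=\log S$ on $\Omega$. On $V$ we have
$$D(x)\ge\frac\kappa2|x-\xi|^2,\qquad|\nabla D(x)|^2\le A|x-\xi|^2\le AD(x).\tag{4}$$

1. We show that $v_\xi$ is concave on $\Omega\cap V$ if $\varepsilon$ is small. The constants $A$ in this step do not depend on $\varepsilon$.

Put $b_i=\frac34\varepsilon a_im_i^{-7/4}$. The sum $\sum_{j\in\mathbb Z}2^jy(1+2^jy)^{-7/4}$ is bounded for $y\ge0$. Since $a_i/\tau_i=1/t_i$, the definition of a system of scales gives
$$\rho\sum_i\frac{b_i}{t_i}\le\rho\sum_i\frac{b_i}{\tau_i}\le A\varepsilon,\qquad D\sum_i\frac{b_it_i}{\tau_i^2}\le A\varepsilon.\tag{5}$$

Let primes denote derivatives in a fixed unit direction, and put $h=-\rho''=D''$, so that $\kappa\le h\le A$. Then
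$$\rho'=t_im_i'-\frac{t_i}{\tau_i}D',\qquad m_i''=h\Big(\frac1{\tau_i}-\frac1{t_i}\Big)\in\Big[0,\frac h{\tau_i}\Big],\qquad\Psi'=-\sum_ib_im_i'.$$
Set
$$W=\sum_ib_it_i(m_i')^2,\qquad Y=D'\sum_i\frac{b_it_i}{\tau_i}m_i'.$$
We have $\rho'\Psi'=-W+Y$, and so
$$\exp(-\Psi)\,v_\xi''=-h-2W+2Y+\rho(\Psi')^2+\frac74\rho\sum_i\frac{b_i(m_i')^2}{m_i}-\rho\sum_ib_im_i''.\tag{6}$$
The Cauchy–Schwarz inequality, (4) and (5) give
$$Y^2\le W(D')^2\sum_i\frac{b_it_i}{\tau_i^2}\le A\varepsilon W,\qquad\rho(\Psi')^2\le W\rho\sum_i\frac{b_i}{t_i}\le A\varepsilon W.$$
Since $\rho/m_i\le t_i$, the fifth term on the right of (6) lies in $[0,\frac74W]$. By (5), the last term lies in $[-A\varepsilon,0]$. Using $2|Y|\le W/8+A\varepsilon$, we conclude that
$$-A(1+W)\le\exp(-\Psi)\,v_\xi''\le-(\kappa-A\varepsilon)-\Big(\frac18-A\varepsilon\Big)W.$$
We now fix $\varepsilon$, independently of $\xi$ and of the scales, so that both brackets on the right are positive. Then $v_\xi$ is concave on $\Omega\cap V$.

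Furthermore
$$W\le2(\rho')^2\sum_i\frac{b_i}{t_i}+2(D')^2\sum_i\frac{b_it_i}{\tau_i^2},$$
and hence
$$|\nabla^2v_\xi|\le A\exp(\Psi)\Big(1+\sum_i\frac{b_i}{t_i}\Big)\quad\text{on }\Omega\cap V.\tag{7}$$

2. We pass to a function which is concave on all of $\Omega$. At points of $\Omega\cap V$ with $|x-\xi|\ge r_0$, (4) gives $m_i\ge1/(A\tau_i)$. There both $\Psi$ and $\sum_ib_i/\tau_i$ are at most $A\sum_i\tau_i^{3/4}\le A$. Since $|m_i'|\le A/\tau_i$, and in view of (7), the function $v_\xi$ and its first two derivatives are bounded by $A$ at those points.

Fix a smooth function $\chi:\mathbb R^n\to[0,1]$, equal to $1$ on $B(\xi_0,2r_0)$ and supported in $\operatorname{int}V$. If $A_1$ is large enough, independently of $\xi$ and of the scales, then
$$u_\xi=\chi v_\xi+A_1\rho$$
is concave on $\Omega$. Indeed both summands have negative semidefinite Hessian on $\Omega\cap B(\xi_0,2r_0)$ and on $\Omega\setminus V$. On the rest of $\Omega$ we have $|\nabla^2(\chi v_\xi)|\le A$ and $\nabla^2\rho\le-\kappa I$.

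Thus $u_\xi\in\mathcal G^k(K)$. Since $\nabla u_\xi(\xi)=(S+A_1)\nabla\rho(\xi)$, we have $s(u_\xi)\ge S$.

3. We average over $\xi$. If $x\in\Omega\cap V$ and $|x-\xi|^2\ge T$, then $\Psi(x)\le A\sum_i(\tau_i/T)^{3/4}\le A$. Combining this with (4), (7) and step 2, we get for all $x\in\Omega$
$$\frac{|\nabla^2u_\xi(x)|}S\le A\Big(\frac1S+\mathbf 1_{\{|x-\xi|^2\le T\}}+\sum_i\frac{a_i}{t_i}\Big(1+\frac{\rho(x)}{t_i}+\frac{|x-\xi|^2}{\tau_i}\Big)^{-7/4}\Big).\tag{8}$$

Let $\sigma$ be the normalized surface measure of a fixed compact $d$-dimensional disc of class $\mathcal C^1$ embedded in $\Gamma$. Then $\sigma(B(x,t))\le At^d$ for all $x$ and $t$. Splitting the integral at the radii $2^j\sqrt{y\tau}$, $j\ge0$, we find
$$\int\Big(y+\frac{|x-\xi|^2}\tau\Big)^{-7/4}d\sigma(\xi)\le A\,\tau^{d/2}y^{d/2-7/4},\qquad y,\tau>0.$$
Since $\tau_i=a_it_i$, integration of (8) shows that $S^{-1}\int|\nabla^2u_\xi(x)|\,d\sigma(\xi)$ satisfies the bound in (c).

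The map $(\xi,x)\mapsto\nabla^2u_\xi(x)$ is uniformly continuous on $\Gamma\times\Omega$. We can therefore replace $\sigma$ by a probability measure with finitely many atoms $\xi_\nu$, of masses $\sigma_\nu>0$, changing $\int|\nabla^2u_\xi(x)|\,d\sigma(\xi)$ by at most $1$ for every $x$. The function $w=\sum_\nu S^{-1}\sigma_\nu u_{\xi_\nu}$ satisfies (a) and (c), and it satisfies (b) with $c=A_1/S$. □

We can now prove the main result.

**Theorem 4.4.** *Let $n\ge2$ and let $\operatorname{bd}\Omega$ be of class $\mathcal C^k$, where $2\le k\le\infty$.*

(a) *The family $\mathcal G^k(K)$ admits an additive selection if and only if $n=2$.*

(b) *Given a modulus $\omega$, the family $\mathcal G^{1,\omega}(K)$ admits an additive selection if and only if $n=2$ and (3) holds.*

**Proof.** Sufficiency in (b) is Proposition 4.2. Taking $\omega(t)=t$ and restricting the selection, we get sufficiency in (a).

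1. Let $n\ge3$. It is enough to rule out an additive function $L\ge s$ on the smaller family $\mathcal G^k(K)$. For $l\ge1$, apply Lemma 4.3, in which now $d=2$, to the scales
$$t_i=2^{-l-i},\qquad\tau_i=4^{-l}t_i,\qquad1\le i\le8^l.$$
Here $\sum a_i=2^l$, $\sum a_i^2=2^{-l}$ and $T\le2^{-l}$. The resulting functions $w_l$ satisfy $L(w_l)\ge1$ and $\sup_\Omega|\nabla^2w_l|\to0$. Outside $V$ they are multiples of $\rho$, with coefficients tending to $0$.

Fix a positive integer $N$. For large $l$, the Hessian of $\rho-Nw_l$ is negative definite on $\Omega\cap V$ and negative semidefinite on $\Omega\setminus V$. Hence $\rho-Nw_l\in\mathcal G^k(K)$ and
$$L(\rho)=L(\rho-Nw_l)+NL(w_l)\ge N.$$
Since $N$ is arbitrary, this is a contradiction.

2. Let $n=2$ and $\sum c_j^{2/3}=\infty$. Suppose that $L\ge s$ is additive on $\mathcal G^{1,\omega}(K)$. We first split the modulus into single scales.

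Let $\omega_0$ interpolate $\omega$ linearly between the points $2^{-j}$, $j\ge0$, and be constant on $[1,\infty)$. It is concave and $\omega_0\le\omega$. If $2^j\beta_j\ge0$ is the drop of its derivative at $2^{-j}$, then
$$\omega_0(t)=\sum_{j\ge0}\beta_j\min(2^jt,1).$$
Put $\alpha_j=(2^{j/2}\beta_j)^{2/3}$. Evaluating at $t=2^{-i}$ gives $c_i=\sum_j\alpha_j^{3/2}2^{-|i-j|/2}$, and so
$$c_i^{2/3}\le\sum_j\alpha_j2^{-|i-j|/3}.$$
Consequently $\sum_j\alpha_j=\infty$.

3. Fix $0<\eta<1$. For each $j$ with $\alpha_j>0$ and $2^{-j}\le\eta^3$, let $a_j$ be the largest integer power of $2$ not exceeding $\min(1,\eta\alpha_j)$. Put $t_j=2^{-j}$ and $\tau_j=a_jt_j$. Then $\sum a_j=\infty$.

Only finitely many indices share a given value of $\tau_j$. Their numbers $a_j$ are distinct powers of $2$, so the largest is at least half of their sum. We keep only the index of this largest one, and the series $\sum a_j$ still diverges. A finite subfamily is therefore a system of scales with $S\ge\eta^{-3/2}$ and $T\le\eta^3$.

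Since $a_j^{3/2}t_j^{-1/2}\le\eta^{3/2}2^j\beta_j$, Lemma 4.3 with $d=1$ gives a function $w$ such that $L(w)\ge1$ and
$$|\nabla^2w|\le A\eta^{3/2}g(\rho)\ \text{ on }\operatorname{int}\Omega,\qquad g(y)=1+\sum_{j\ge0}2^j\beta_j(1+2^jy)^{-5/4}.$$
The function $g$ is nonincreasing, and $\int_0^tg\le t+4\omega(t)$.

4. We estimate $\|w\|_{1,\omega}$ by the classical argument of Hardy and Littlewood, allowing $A$ to depend also on $\omega$. Given $x\ne z$ in $\Omega$, put $t=|x-z|/(2R)\le1$ and consider the polygonal path with vertices $x$, $(1-t)x$, $(1-t)z$, $z$. By concavity, $\rho\ge y$ on $(1-y)\Omega$ for $0\le y\le1$. Integrating the Hessian along the path, we get
$$|\nabla w(x)-\nabla w(z)|\le A\eta^{3/2}\Big(\int_0^tg+tg(t)\Big)\le A\eta^{3/2}\omega(|x-z|).$$
As $w$ vanishes on the boundary and $\nabla w$ vanishes at a maximum point, it follows that $\|w\|_{1,\omega}\le A\eta^{3/2}$.

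Since $\eta$ is arbitrary, there are $w_l\in\mathcal G^{1,\omega}(K)$ with $\|w_l\|_{1,\omega}\le2^{-l}$ and $L(w_l)\ge1$. All tails of $\sum w_l$ belong to $\mathcal G^{1,\omega}(K)$, and this contradicts (2). □

For $n=2$ and $\omega(t)=t^\alpha$, $0<\alpha\le1$, an additive selection thus exists exactly when $\alpha>1/2$. If $\omega(t)=t^{1/2}(\log(1/t))^{-\beta}$ near $0$, it exists exactly when $\beta>3/2$.

The role of the dimension can be seen on a single set. If $\Omega$ is the unit ball, the construction works with $\rho(x)=1-|x|^2$, which corresponds to the solid hyperboloid
$$H=\Big\{(x,t):t\ge\tfrac12+\sqrt{\tfrac14+|x|^2}\Big\}.$$
Consider all finite decompositions $H=C_1\sharp\cdots\sharp C_N$ in $\mathcal S(K)$. By (1) and step 1 above, the sums $\sum_i\mu_{\operatorname{oker}C_i}(e)$ are unbounded when $H\subset\mathbb R^{n+1}$ with $n\ge3$. When $H\subset\mathbb R^3$ they are bounded. Indeed each summand $u_i$ of $\rho$ is concave with $u_i+|x|^2$ convex, and so has a Lipschitz gradient. The function $L$ of Proposition 4.2, for $\omega(t)=t$, then gives $\sum_is(u_i)\le L(\rho)$.

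## 5. Linear extension of concave functions

We finally remove the condition that the functions vanish on the boundary. This gives the simultaneous form of the extension problem of [13]. Here $\Omega\subset\mathbb R^n$ is any compact convex set with $B(0,r)\subseteq\Omega\subseteq B(0,R)$, and no regularity of its boundary is assumed.

**Definition 5.1.** A *concave extension operator* on a vector space of functions on $\Omega$ is a linear map $E$, with values in the continuous functions on $\mathbb R^n$, such that $Eu=u$ on $\Omega$ and $Eu$ is concave whenever $u$ is concave.

For $n=1$, extension by the tangent lines at the endpoints is such an operator on continuously differentiable functions. In higher dimensions the answer is as follows.

**Theorem 5.2.** *Let $n\ge2$.*

(a) *For $2\le k\le\infty$, the space $\mathcal C^k(\Omega)$ admits a concave extension operator if and only if $n=2$.*

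(b) *The space $\mathcal C^{1,\omega}(\Omega)$ admits one if and only if $n=2$ and $\omega(t)=O(t)$ as $t\downarrow0$.*

**Proof.** 1. Let $n=2$. For sufficiency in both statements, it is enough to define $E$ on functions with Lipschitz gradient. Let $f_z$ be the affine function tangent to $u$ at $z\in\Omega$, and put
$$b_u(z)=f_z(0)=u(z)-z\cdot\nabla u(z).$$
We first find a linear functional $L$ such that $b_u\le L(u)$ on $\Omega$ whenever $u$ is concave.

Fix $\xi_0\in\operatorname{bd}\Omega$. For $u\in\mathcal C^2(\Omega)$ put
$$L_0(u)=b_u(\xi_0)-R\int_{\operatorname{bd}\Omega}\operatorname{tr}\nabla^2u,$$
where the integral is taken with respect to arc length. We have $\nabla b_u(z)=-\nabla^2u(z)z$. If $u$ is concave, then $b_u$ is nondecreasing along rays from the origin and $|\nabla b_u|\le-R\operatorname{tr}\nabla^2u$. Since $\operatorname{bd}\Omega$ is a connected rectifiable curve, $b_u\le L_0(u)$ on $\Omega$.

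If $\nabla u$ is only Lipschitz, let
$$u_j(x)=\int u\big((1-1/j)x+y/j\big)\psi(y)\,dy,\qquad j\ge2,$$
where $\psi$ is a fixed smooth probability density with compact support in $\operatorname{int}\Omega$. The functions $u_j$ are smooth, have uniformly bounded Hessians, and are concave if $u$ is. They converge uniformly on $\Omega$ to $u$, together with their gradients. We let $L(u)$ be the value of a fixed Banach limit on the sequence $(L_0(u_j))$.

2. Define $Eu=u$ on $\Omega$ and
$$Eu(x)=\mu(x)\,u\big(x/\mu(x)\big)+L(u)\big(1-\mu(x)\big),\qquad x\notin\Omega.$$
The function $Eu$ is continuous and depends linearly on $u$. Let $u$ be concave. For $z\in\Omega$, the function
$$g_z=f_z+(L(u)-b_u(z))(1-\mu)$$
is concave. On $\Omega$ we have $g_z\ge f_z\ge u$, and $f_z(z)=u(z)$. For $x\notin\Omega$ we have
$$f_z(x)\ge g_z(x)=\mu(x)f_z\big(x/\mu(x)\big)+L(u)\big(1-\mu(x)\big)\ge Eu(x),$$
and the last inequality is an equality for $z=x/\mu(x)$. Hence $Eu=\inf_z\min(f_z,g_z)$ is concave.

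3. To prove necessity, let $n\ge2$ and let $E$ be a concave extension operator on one of the spaces in the statement. Write $x=(x',x_n)$. For $y\in\mathbb R^{n-1}$ with $|y|\le r/2$, let $\xi_y$ be the lowest point of $\Omega$ on the line $x'=y$. Choose an affine function $\ell_y$, with $\partial\ell_y/\partial x_n=1$, which is nonnegative on $\Omega$ and vanishes at $\xi_y$. Since $B((y,0),r/2)\subseteq\Omega$, we have $|\nabla\ell_y|\le A$. Hence there is a point $x^*$ on the negative $x_n$-axis with $\ell_y(x^*)\le-1$ for all such $y$. The linear functional
$$P(u)=u(0)+\nabla u(0)\cdot x^*-Eu(x^*)$$
is nonnegative on concave functions.

We use a smooth minimum, as in [1]. Fix a smooth concave function $\phi$ on $\mathbb R$ with $\phi(t)=t$ for $t\le-1$ and $\phi(t)=0$ for $t\ge1$. For $0<\delta<a<1$ put
$$v_y(x)=3\delta-a\sqrt{|x'-y|^2+\delta^2},\qquad w_y=\delta\,\phi\Big(\frac{\ell_y-v_y}\delta\Big),\qquad u_y=v_y+w_y.$$
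The map $(\ell,v)\mapsto v+\delta\phi((\ell-v)/\delta)$ is concave and nondecreasing in both variables. Thus $u_y$ is smooth and concave, and it equals $\ell_y$ near $\xi_y$. The concave function $Eu_y$ then agrees with $\ell_y$ on a nonempty open set. It follows that $Eu_y\le\ell_y$, and so $Eu_y(x^*)\le-1$.

Let $\bar u,\bar v,\bar w$ be the means of these functions over the points $y\in\delta\mathbb Z^{n-1}$ with $|y|\le r/2$. Then $\bar u=\bar v+\bar w$ is concave and
$$E\bar u(x^*)\le-1.\tag{9}$$

4. We estimate $\bar v$ and $\bar w$ on $\Omega$. In every dimension $|\nabla^2v_y|\le a(|x'-y|^2+\delta^2)^{-1/2}$, while for $n=2$ we have $|\nabla^2v_y|=a\delta^2(|x'-y|^2+\delta^2)^{-3/2}$. We compare the means with integrals over a ball of $\mathbb R^{n-1}$, using the first formula for $n\ge3$ and the second for $n=2$. This gives
$$|\bar v|+|\nabla\bar v|+|\nabla^2\bar v|\le Aa.\tag{10}$$

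On $\Omega$ we have $\ell_y\ge0$. Hence $|w_y|+|\nabla w_y|\le A$ and $|\nabla^2w_y|\le A/\delta$ there, and these quantities vanish unless $|x'-y|\le4\delta/a$. For a given $x$, the proportion of grid points $y$ satisfying this inequality is at most $A(\delta/a)^{n-1}$. Therefore
$$|\bar w|+|\nabla\bar w|\le Aa^{1-n}\delta^{n-1},\qquad|\nabla^2\bar w|\le Aa^{1-n}\delta^{n-2}.\tag{11}$$

5. Let $n\ge3$ and $\eta>0$. Choose first $a$ and then $\delta$ small. By (9)–(11) we can arrange that $P(\bar u)\ge1/2$ and that $-\eta|x|^2-\bar u$ is concave on $\Omega$. Then $\eta P(-|x|^2)\ge1/2$ for every $\eta>0$, which is impossible.

Finally let $n=2$ and let the space be $\mathcal C^{1,\omega}(\Omega)$, where $\omega(t)$ is not $O(t)$. By concavity $\delta/\omega(\delta)\to0$ as $\delta\downarrow0$, and (11) gives
$$|\nabla\bar w(x)-\nabla\bar w(z)|\le\frac Aa\min(\delta,|x-z|)\le\frac{A\delta}{a\,\omega(\delta)}\,\omega(|x-z|).$$
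Choosing again first $a$ and then $\delta$ small, we obtain concave functions $\bar u_j$ with $\|\bar u_j\|_{1,\omega}\le2^{-j}$ and $P(\bar u_j)\ge1/2$. The tails of $\sum_j\bar u_j$ are concave elements of $\mathcal C^{1,\omega}(\Omega)$. Hence $P(\sum_j\bar u_j)\ge N/2$ for every $N$, a contradiction. □

Theorems 4.4 and 5.2 together measure the effect of the boundary condition satisfied by the gauges of strongly shady sets. On a planar convex body with $\mathcal C^2$ boundary, and for $1/2<\alpha<1$, the concave functions of class $\mathcal C^{1,\alpha}$ which vanish on the boundary have concave extensions depending additively on the function. The whole space $\mathcal C^{1,\alpha}(\Omega)$, on the other hand, admits no concave extension operator.
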